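# ESTIMATION OF AN ANALYTIC SPECTRAL DENSITY UNDER UNKNOWN INTERFERENCE OF UNBOUNDED POWER

Claude

*Autonomous unpublished manuscript*

A real stationary Gaussian sequence has an analytic spectral density on a band. Outside the band its spectral measure, the interference, is arbitrary. The density is to be estimated at a fixed interior frequency from $T$ observations. Consider all interferences which some filter of order $m$ suppresses, together with white noise, while passing this frequency. If the interference is known, the usual rate $\sqrt{\ln T/T}$ is attained for $T\ge(1+\delta)m$. We prove that if it is unknown, the threshold is $3m/2$. For large $m$ the same rate is attained when $T\ge(3/2+\delta)m$, and no estimator has a smaller maximal risk than a constant one when $T\le 3m/2-C$. For a fixed number $d$ of independent records, $3/2$ becomes $1+1/(2d)$. The power of the interference is not bounded, and its spectrum need not be discrete or separated.

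*AMS subject classifications:* 62M15, 62G05, 62G20.
*Keywords and phrases:* Spectral density, Minimax bounds, Spectral leakage, Adaptive filtering.

## 1 Introduction

This paper asks how long a stationary sequence must be observed before its spectral density can be estimated inside a band, when the size of the spectrum elsewhere is unrestricted.

The question arises from Problem III of Ibragimov [1]. There the density is analytic near an interval, and Theorem 2.3 gives the rate $\sqrt{\ln T/T}$ for its $L_p$ risk, $p<4$. That theorem states no condition on the remaining frequencies, but one is needed. If a spectral density carried by those frequencies is multiplied by a large enough constant, $T$ observations say as little as we like about the band. A bound on the variance removes this difficulty, but it also excludes harmless cases, such as a few very strong spectral lines. We work without such a bound.

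The setting is as follows. Fix $0<a<\lambda_0<b<\pi$, and call $B=\{a<|\lambda|<b\}$ the band. Let $\mathbf F$ consist of the functions which are analytic in a bounded region $G\supset[a,b]$, bounded there by $M$, and nonnegative on $[a,b]$. We observe $d$ independent records, each of length $T$, of a real centred stationary Gaussian sequence with

$$\mathbf E X_tX_{t'}=\int_{-\pi}^{\pi}e^{i(t-t')\lambda}\mu(d\lambda),\qquad \mu(d\lambda)=f(|\lambda|)\mathbf 1_B(\lambda)\,d\lambda+\sigma(d\lambda).$$

Here $f\in\mathbf F$, and the *interference* $\sigma$ is any finite even measure with $\sigma(B)=0$. The main case is $d=1$. We write $X=Y+Z$, where $Y$ and $Z$ are independent and correspond to the two parts of $\mu$. For a class $\mathbf S$ of interferences and $1\le p<\infty$ put

$$\Delta_p(T,\mathbf S)=\inf_{\hat f}\ \sup_{f\in\mathbf F,\ \sigma\in\mathbf S}\big(\mathbf E|\hat f-f(\lambda_0)|^p\big)^{1/p}.$$

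The constant estimator $M/2$ shows that $\Delta_p\le M/2$.

A *filter of order $m$* is a sum $\varphi(\lambda)=\sum\varphi_te^{it\lambda}$ with real coefficients, taken over $m+1$ consecutive integers. Its output $X(\varphi)=\sum\varphi_tX_t$ has variance $\int|\varphi|^2d\mu$. Let $m(\sigma)$ be the least order of a filter with

$$|\varphi(\lambda_0)|=1,\qquad \int|\varphi|^2(d\lambda+d\sigma)\le1, \tag{1.1}$$

and let $\mathbf S_m=\{\sigma:m(\sigma)\le m\}$. Minimization of the output power under such a constraint is the principle of Capon's method [2].

The number $m(\sigma)$ is at most a constant times the logarithm of $2$ plus the mass of $\sigma$. It is also at most a constant times the number of atoms when $\sigma\ne0$ is discrete, whatever their masses. To see both facts, put $u=\cos\lambda-\cos\lambda_0$ and take a power of $1-u^2/4$, with a factor $1-u^2/u_j^2$ for each atom in the second case.

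We consider two problems.

**Problem A** The interference $\sigma$ is known.

**Problem B** It is known only that $\sigma\in\mathbf S_m$.

Section 2 treats Problem A. It shows that $m(\sigma)$ is the critical record length for each individual $\sigma$ which dominates a fixed multiple of Lebesgue measure off the band. Section 3 contains the main result: in Problem B the critical length is $(1+1/(2d))m$. Thus, for a single record, ignorance of the interference costs asymptotically at most half as many observations again, and in the worst case it costs that much. Section 4 constructs the filter on which this result rests.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $a,b,\lambda_0,G,M,d,p$ and on the fixed parameters of a statement, but never on $T,m,f,\sigma$. All maximizers below are chosen measurably.

## 2 Known interference

We write $\Delta_p(T,\sigma)$ when $\mathbf S$ has one element.

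**Theorem 2.1** *Let $0<\delta<1$ and $c_0>0$. The following holds for all large $T$, uniformly in $\sigma$.*

*(i) If $T\ge(1+\delta)m(\sigma)$, then $\Delta_p(T,\sigma)\le C\sqrt{\ln T/T}$.*

*(ii) If $d\sigma\ge c_0\,d\lambda$ off the band, then $\Delta_p(T,\sigma)\ge c\sqrt{\ln T/T}$.*

*(iii) If $d\sigma\ge c_0\,d\lambda$ off the band and $T\le(1-\delta)m(\sigma)$, then $\Delta_p(T,\sigma)\ge cT^{-1/2+c}$. Moreover, there is a constant $\eta>0$ such that any two measurable densities with values in $[c_0,M]$ which agree for $|\lambda-\lambda_0|>\eta$ give laws within total variation distance $e^{-cT}$.*

We identify cosine polynomials with real polynomials in $x=\cos\lambda$, and put $x_0=\cos\lambda_0$. The norm $\|\cdot\|_\infty$ is taken over $-1\le x\le1$. A cosine polynomial of degree $n$ is a filter of order $2n$.

Conversely, let $\varphi$ have order $m$ and let $\theta\in[a,b]$. Then there is a cosine polynomial $P$ with

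$$\deg P\le m/2+2,\qquad |P|\le|\varphi|,\qquad |P|\ge c|\varphi|\ \text{ at }\theta. \tag{2.1}$$

Indeed, after a shift in time $\varphi=P_1+i\sin\lambda\,P_2$ with cosine polynomials $P_1,P_2$, and one of $P_1$ and $\sin^2\lambda\,P_2$ will do. If $\int|\varphi|^2d\lambda\le1$, then also $\|P\|_\infty\le\sqrt m$.

Let $\mathcal T_l$ be the Chebyshev polynomial. For $|y|\le1$ and $0<t\le1$, the polynomial $E(x)=\mathcal T_l\big(1+(t^2-(x-y)^2)/2\big)$ has degree $2l$ and satisfies

$$E(y)\ge\tfrac12e^{lt/2},\qquad |E(x)|\le1\quad\text{for }|x|\le1,\ |x-y|\ge t. \tag{2.2}$$

The first lemma turns one filter of poor quality into a family of good ones.

**Lemma 2.2** *For $0<\delta<1$ there are $\varepsilon,\eta>0$ with the following property for large $T$. Let a cosine polynomial $q$ satisfy*

$$\deg q\le(1-\delta)T/2,\qquad \|q\|_\infty\le1,\qquad \max_{|\lambda-\lambda_0|\le\eta}|q|\ge e^{-\varepsilon T}. \tag{2.3}$$

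*Then for every $\theta$ with $|\theta-\lambda_0|\le\eta$ there is a cosine polynomial $F_\theta$ of degree less than $(T-1)/2$ such that $F_\theta(\theta)=1$ and*

$$|F_\theta(\lambda)|\le C(1+T|\lambda-\theta|)^{-2}\ \text{ on }[0,\pi],\qquad |F_\theta|\le e^{-cT}|q|\ \text{ off the band}. \tag{2.4}$$

**Proof** 1. *Points on both sides of $\lambda_0$.* Put $\rho=\frac14\min(\lambda_0-a,b-\lambda_0)$. Let $\gamma>0$ be a small constant, to be fixed in terms of $a,b,\delta$. Choose $h<\rho$ with $\gamma\ln(\rho/h)>4\pi$, and set $\varepsilon=h/\pi$, $\eta=h/4$. Let the maximum in (2.3) be attained at $\theta_1$.

As a function of $\lambda$, $q$ is bounded by $1$ on the real line and has exponential type at most $T/2$. Hence (see [3], Chapter 6)

$$\ln|q(z)|\le|\operatorname{Im}z|\Big(\frac T2+\frac1\pi\int_{-\infty}^{\infty}\frac{\ln|q(\lambda)|}{|\lambda-z|^2}\,d\lambda\Big).$$

Average this over the circle $|z-\theta_1|=h$. The average of the left side is at least $-\varepsilon T$, and that of $|\operatorname{Im}z|$ is $2h/\pi$. Also $|\lambda-z|\le2|\lambda-\theta_1|$ when $|\lambda-\theta_1|\ge h$. We obtain

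$$\int_{|\lambda-\theta_1|\ge h}\frac{-\ln|q(\lambda)|}{(\lambda-\theta_1)^2}\,d\lambda\le4\pi T.$$

By the choice of $h$ there are points $\theta_\pm=\theta_1\pm t_\pm$ with $h\le t_\pm\le\rho$ and $|q(\theta_\pm)|\ge e^{-\gamma Tt_\pm}$.

The intervals $J_\pm=\{|\lambda-\theta_\pm|<t_\pm/2\}$ lie in $(a,b)$, on opposite sides of $[\lambda_0-\eta,\lambda_0+\eta]$. Multiply $q$ by the polynomial (2.2) with $y=\cos\theta_\pm$, $t=ct_\pm$ and $l=\lfloor\delta T/16\rfloor$, and normalize the product to equal $1$ at $\theta_\pm$. If $\gamma$ is small enough, the resulting polynomials $q_\pm$ satisfy

$$|q_\pm|\le2e^{-\gamma hT}|q|\quad\text{on }[0,\pi]\setminus J_\pm. \tag{2.5}$$

2. *The points in between.* We now use the variable $x$. Let $q_0$ be the monic factor of $q$ containing its zeros in $[-1,1]$ off the band, with their multiplicities. Put $c_1=\gamma h/2$ and

$$v=|q_0|\ \text{ on the band},\qquad v=e^{c_1T}|q_0/q|\ \text{ off the band}.$$

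This weight is positive, bounded and upper semicontinuous on $[-1,1]$. Choose $\deg q_\pm-\deg q_0+1$ nodes in $[-1,1]$ to maximize the modulus of their Vandermonde determinant times $\prod v(w)$. Their Lagrange polynomials satisfy $v(x)|\ell_w(x)|\le v(w)$. Interpolating $q_\pm/q_0$ and evaluating at $\cos\theta_\pm$ gives

$$1\le\sum_w|(q_\pm/q_0)(w)|\,v(w).$$

By (2.5), a node outside $\cos J_\pm$ contributes at most $2e^{-c_1T}$. So each of the intervals $\cos J_\pm$ contains a node. Consequently $\cos\theta$ lies between two consecutive nodes $w<w'$, both in the band.

The polynomials $R=q_0\ell_w/q_0(w)$ and $\tilde R=q_0\ell_{w'}/q_0(w')$ are bounded in modulus by $1$ on the band and by $e^{-c_1T}|q|$ off it. Their sum has the form

$$g(x)\Big(\frac{w'-x}{w'-w}\,\frac1{g(w)}+\frac{x-w}{w'-w}\,\frac1{g(w')}\Big),$$

where $g$ has only real zeros, none of them in $[w,w']$. Since $1/|g|$ is convex there, $R+\tilde R\ge1$ on $[w,w']$. (This is a lemma of Erdős and Turán [4].)

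Take whichever of $R,\tilde R$ is at least $1/2$ at $\cos\theta$. Multiply it by $\Phi(\lambda-\theta)+\Phi(\lambda+\theta)$, where $\Phi$ is the Fejér kernel of degree $\lfloor\delta T/8\rfloor$, and normalize at $\theta$. The result satisfies (2.4) and has degree at most $T/2-\delta T/4$. ∎

**Lemma 2.3** *Let $q$ satisfy (2.3) and $\int q^2d\sigma\le T^{C_1}$, where $C_1$ is fixed. From $q$ and one record we can construct $\hat f\in[0,M]$ with*

$$\mathbf E|\hat f-f(\lambda_0)|^p\le C(\ln T/T)^{p/2}.$$

*The polynomial $q$ may be random, provided that $(q,Z)$ is independent of $Y$. The expectation is then restricted to the event that $q$ satisfies these conditions.*

**Proof** For $|j|\le\eta T$ put $\theta_j=\lambda_0+j/T$ and $\psi_j=F_{\theta_j}(\int_BF_{\theta_j}^2d\lambda)^{-1/2}$. By (2.4) and Bernstein's inequality the normalizing integral is of order $1/T$.

Let $K$ be the kernel which reproduces the value at $\lambda_0$ of algebraic polynomials in $\lambda$ of degree at most $L$, in $L_2[\lambda_0-\eta,\lambda_0+\eta]$. Standard bounds for Legendre polynomials give $\int K^2\le CL$ and $|K|+|K'|\le CL^C$. Let $\hat f$ be the truncation to $[0,M]$ of

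$$T^{-1}\sum_jK(\theta_j)X(\psi_j)^2. \tag{2.6}$$

We first study (2.6) with $Y$ in place of $X$, conditionally on $(q,Z)$.

1. *The bias.* By (2.4), $\mathbf EY(\psi_j)^2=f(\theta_j)+O(1/T)$. The function $f$ can be approximated by polynomials of degree $L$ with error $Ce^{-cL}$. So the bias is $O(L^C/T+e^{-cL})$. We take $L=\lceil C\ln T\rceil$ with $C$ large.

2. *The stochastic term.* By (2.4), $|\mathbf EY(\psi_j)Y(\psi_l)|\le C(1+|j-l|)^{-2}$. The variance is therefore at most $CT^{-2}\sum K(\theta_j)^2\le CL/T$. The $L_p$ norm of a centred Gaussian quadratic form is at most $C_p$ times its standard deviation.

3. *The interference.* The record of $Z$ is a linear image of a standard normal vector $\xi\in R^T$. By the Cauchy–Schwarz inequality, $|Z(\psi)|\le|\xi|(\int|\psi|^2d\sigma)^{1/2}$ for all filters $\psi$ on the record simultaneously. Hence $|Z(\psi_j)|\le e^{-cT}|\xi|$, even if $q$ depends on $Z$. Passing from $Y$ to $X$ changes (2.6) by an exponentially small amount in $L_p$. ∎

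**Proof of Theorem 2.1** *Upper bounds.* Apply (2.1) to the filter (1.1), and use Lemma 2.3, with a smaller $\delta$, for $q=P/\sqrt T$.

*Lower bounds.* We use two-point bounds. The total variation distance between centred Gaussian laws with covariances $\Gamma_1,\Gamma_2$ is at most a constant times the Hilbert–Schmidt norm of

$$\Gamma_1^{-1/2}(\Gamma_2-\Gamma_1)\Gamma_1^{-1/2}. \tag{2.7}$$

For (ii) compare $M/2$ with $M/2+g$, where

$$g(\lambda)=c(TL)^{-1/2}\sum_{j=1}^L\cos j\lambda_0\cos j\lambda,\qquad L=\lfloor c\ln T\rfloor.$$

For small $c$ both functions belong to $\mathbf F$. Since $\Gamma_1\ge cI$, the squared norm of (2.7) is at most $CT\int g^2$, which is small. On the other hand, $g(\lambda_0)\ge c\sqrt{L/T}$.

For (iii) put $m=m(\sigma)$, and take $\varepsilon,\eta$ from Lemma 2.2 for $\delta/2$. We claim that every filter of order less than $T$ satisfies

$$|\varphi(\lambda)|^2\le e^{-\varepsilon m}\int|\varphi|^2(d\lambda+d\sigma),\qquad|\lambda-\lambda_0|\le\eta. \tag{2.8}$$

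Otherwise normalize the integral to be $1$ and apply (2.1). Then $q=P/\sqrt m$ satisfies (2.3) with $m,\delta/2$ in place of $T,\delta$. The resulting $F_{\lambda_0}$ has order less than $m$ and satisfies (1.1), which contradicts the definition of $m(\sigma)$.

By (2.8), a bounded change of the density on $|\lambda-\lambda_0|\le\eta$ gives (2.7) operator norm at most $Ce^{-\varepsilon m}$. This proves the last assertion.

Finally take $g=cT^{-1/2}E$, with $E$ from (2.2), $y=x_0$, $t=c\eta$ and $l=\lfloor c\ln T\rfloor$. For small constants $M/2+g\in\mathbf F$. We have $|g|\le cT^{-1/2}$ for $\lambda\in[a,b]$ with $|\lambda-\lambda_0|>\eta$, so (2.7) again has small Hilbert–Schmidt norm. But $g(\lambda_0)\ge cT^{-1/2+c}$. ∎

## 3 Unknown interference

Put $\tau=1+1/(2d)$.

**Theorem 3.1** *Let $\delta>0$. For all sufficiently large $m$,*

$$\begin{aligned}\Delta_p(T,\mathbf S_m)&\asymp\sqrt{\frac{\ln T}{T}},&&T\ge(\tau+\delta)m,\\ \Delta_p(T,\mathbf S_m)&=\frac M2,&&T\le\tau m-C.\end{aligned} \tag{3.1}$$

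*The estimator which attains the first bound depends neither on $\sigma$ nor on $m$.*

The upper bound follows from the next theorem, in which no band appears and the spectral measure is restricted only by (3.2).

**Theorem 3.2** *Let $\beta>0$ and let $m$ be large. There is a rule which assigns to $d$ records of length $T_1\le\tau m+C\sqrt m$ a cosine polynomial $q$ with $\deg q\le(T_1+1)/2$ and $\|q\|_\infty\le1$, and which has the following property. Let the records be independent, centred, stationary and Gaussian with spectral measure $\mu$. Suppose that some filter of order $m$ satisfies*

$$|\varphi(\lambda_0)|=1,\qquad\int|\varphi|^2d\lambda\le1,\qquad\int|\varphi|^2d\mu\le1. \tag{3.2}$$

*Then with probability at least $1-m^{-\beta}$,*

$$\int q^2d\mu\le m^C,\qquad\max_{|\lambda-\lambda_0|\le1/m}|q|\ge\exp\{-C\sqrt m\ln m\}.$$

*Neither the rule nor the constants depend on $\mu$.*

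The asymptotic theory of [5] assumes a spectrum bounded above and below. In [6] the frequencies outside the band are removed before the process is observed. Tapering methods [7], [8], [9] reduce leakage with filters chosen in advance, and their guarantees depend on the size of the spectrum outside the band.

The number $\tau$ is known in another problem. Wax and Ziskind [10] found the corresponding parameter count for generic identification of finitely many sources from noiseless array data. Pillai and Kwon [11] obtained the factor $3/2$ by forward–backward smoothing. Our lower bound uses this count, and the matrix $H$ of Section 4 is a form of their data matrix. Identification of frequencies does not give the upper bound, however. It can be exponentially unstable without separation [12], and a measure in $\mathbf S_m$ need not have any atoms.

Imitating an unknown filter is also the idea of Juditsky and Nemirovski [13], whose aim is to denoise the structured signal itself. What appears to be new here is the uniform guarantee over $\mathbf S_m$ at the sharp record length.

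We need a description of the data by polynomials. A record $X_t$, $|t|\le N$, is equivalent to the two linear functionals

$$Q\mapsto X(Q(\cos\lambda)),\ \ \deg Q\le N,\qquad Q\mapsto X(i\sin\lambda\,Q(\cos\lambda)),\ \ \deg Q\le N-1.$$

They are independent because the spectral measure is even. So $d$ records give independent Gaussian functionals $L_1,\dots,L_{2d}$ with

$$\mathbf EL_s(Q)^2=\int\kappa_s^2Q^2d\mu,\qquad\kappa_s(x)=1\ \text{ or }\ \sqrt{1-x^2}.$$

If $\mu$, viewed in the variable $x$, has masses $w_j$ at finitely many points $x_j$, then

$$L_s(Q)=\sum_j\sqrt{w_j}\,\kappa_s(x_j)\,\xi_{sj}\,Q(x_j) \tag{3.3}$$

with independent standard normal $\xi_{sj}$.

**Proof of Theorem 3.1** *Upper bounds.* The classes $\mathbf S_m$ increase with $m$, so we may take $m=\lfloor T/(\tau+\delta)\rfloor$. Generate records $W$ of standard white noise, independent of the data. Compute $q$ by the rule of Theorem 3.2, with $\beta=p$, from

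$$X'=T^{-p-1}X+W.$$

If $q$ satisfies (2.3) with $\delta/(2\tau+2\delta)$ in place of $\delta$, apply the estimator of Lemma 2.3 to the first record of $X$. Otherwise put $\hat f=0$. The added noise separates selection from estimation, as in [14].

Given $Y$ and $Z$, the laws of $X'$ and $X''=T^{-p-1}Z+W$ differ in total variation by at most $T^{-p-1}|Y|$. Since $\hat f$ is bounded, replacing $X'$ by $X''$ changes the $p$th power of the risk by $O(T^{-p})$.

After this replacement $(q,Z)$ is independent of $Y$. The spectral measure of $X''$ is $T^{-2p-2}\sigma+d\lambda/2\pi$, and the filter (1.1) satisfies (3.2) for it. So, outside an event of probability $O(T^{-p})$, the polynomial $q$ satisfies (2.3) and $\int q^2d\sigma\le T^C$. Lemma 2.3 gives the required bound. Averaging $\hat f$ over $W$ removes the randomization without increasing the risk.

*Lower bounds.* Lebesgue measure off the band belongs to $\mathbf S_m$ for large $m$. Theorem 2.1(ii) therefore completes the first line of (3.1).

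For the second line take $n=\lfloor(m-C_2)/2\rfloor$ with a large constant $C_2$. Let $n_1$ be the integer nearest to $n(1+x_0)/2$. The polynomial $(1+x)^{n_1}(1-x)^{n-n_1}$ attains its maximum at $x_0+O(1/n)$, and this maximum is at most twice its value at $x_0$.

Let $x_1,\dots,x_n$ be independent. Take $n_1$ of them uniform on a very short interval in $[-1,1]$ adjacent to $-1$, and the rest uniform on such an interval adjacent to $1$. If the intervals are short enough, they lie off the band, and $P=\prod(x-x_j)$ always satisfies $\|P\|_\infty\le3|P(x_0)|$.

Let $\sigma$ have mass $t^2$ at each $x_j$. Then $P/P(x_0)$, multiplied by a fixed power of $1-(x-x_0)^2/4$, satisfies (1.1). So $\sigma\in\mathbf S_m$ for every $t$.

We may lengthen the records to $2N+1$, where $N=\lfloor T/2\rfloor$. The condition $T\le\tau m-C$ then gives

$$N<n+\lfloor n/(2d)\rfloor. \tag{3.4}$$

By (3.3) the interference is $Z=t\Psi(x,\alpha)$. Here $\alpha_{sj}=\kappa_s(x_j)\xi_{sj}$, and $\Psi$ is the polynomial map whose components are the functionals $Q\mapsto\sum_j\alpha_{sj}Q(x_j)$. The pair $(x,\alpha)$ has a density.

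We check that the differential of $\Psi$ is surjective at one point. Take distinct $x_j$, split the indices into sets $I_1,\dots,I_{2d}$ of size at least $\lfloor n/(2d)\rfloor$, and put $\alpha_{sj}=\mathbf 1\{j\in I_s\}$. Suppose that $(Q_1,\dots,Q_{2d})$ annihilates the image of the differential. Then $Q_s(x_j)=0$ for all $j$, and $Q_s'(x_j)=0$ for $j\in I_s$. By (3.4), every $Q_s$ is zero.

Since $\Psi$ is polynomial, its differential is surjective almost everywhere. Hence $\Psi(x,\alpha)$ has a density in the space of the data. Translation is continuous in $L_1$, so the total variation distance between the laws of $Y+t\Psi$ and $t\Psi$ tends to zero as $t\to\infty$.

Thus the hypotheses $f\equiv0$ and $f\equiv M$, mixed over $\sigma\in\mathbf S_m$, become indistinguishable. This gives $\Delta_p\ge\Delta_1\ge M/2$. ∎

## 4 A problem of filter construction

This section proves Theorem 3.2. The polynomial $q$ will be a product of approximate left and right null vectors of a data matrix. Lemma 4.1 shows that every such product suppresses the true spectral measure, although it is fitted to the observed records. The unknown filter supplies a right vector which passes $\lambda_0$. Lemmas 4.2 and 4.3 show that a left vector with this property exists as well.

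Put

$$n=\lfloor m/2\rfloor+3,\qquad r=\lceil\sqrt n\rceil,\qquad k=\lceil n/(2d)\rceil+r,\qquad N=n+k-1,\qquad T_1=2N+1.$$

Let $\Pi_k$ be the space of real polynomials of degree less than $k$, with the $L_2$ norm $\|\cdot\|$ of the arcsine law on $[-1,1]$. On this space $\|Q\|\le\|Q\|_\infty\le\sqrt{2k}\|Q\|$. Let $A_k(x)\in\Pi_k$ represent evaluation at $x$. Let $A^s(x)\in\Pi_k^{2d}$ have $A_k(x)$ in place $s$ and zeros elsewhere.

Divide the data by $n^2$, and keep the letter $\mu$ for the new spectral measure. By (2.1) and (3.2) there is $P\in\Pi_n$ with

$$|P(x_0)|\ge c,\qquad\|P\|_\infty\le\sqrt m,\qquad\int P^2d\mu\le n^{-4}. \tag{4.1}$$

Define $H:\Pi_n\to\Pi_k^{2d}$ by $\langle u,Hv\rangle=\sum_sL_s(u_sv)$. Put $\Lambda=(I+HH^{\top})^{-1}$ and $\tilde\Lambda=(I+H^\top H)^{-1}$, and

$$U_s(y)=\langle\Lambda A^s(y),A^s(y)\rangle,\qquad V(y)=\langle\tilde\Lambda A_n(y),A_n(y)\rangle.$$

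The rule is to maximize $U_s(y)V(y)$ over $s$ and over $|y-x_0|\le n^{-2}$, and then to set

$$u=\frac{\Lambda A^s(y)}{\sqrt{U_s(y)}},\qquad v=\frac{\tilde\Lambda A_n(y)}{\sqrt{V(y)}},\qquad q=\frac{(1-x^2)\,u_sv}{2n}. \tag{4.2}$$

These vectors satisfy

$$\|u\|^2+\|H^\top u\|^2=\|v\|^2+\|Hv\|^2=1,\qquad u_s(y)v(y)=\sqrt{U_s(y)V(y)}. \tag{4.3}$$

In particular $\|q\|_\infty\le1$, and $\deg q\le n+k$.

The law of $H$, the integral in (4.1) and the integrals $\int\kappa_s^2u_s^2v^2d\mu$ involve only moments of $\mu$ in $x$ of order at most $2N$. By Gauss quadrature, in studying them we may assume that $\mu$ has at most $N+1$ atoms $x_j\in[-1,1]$, with masses $w_j$. Then (3.3) gives

$$H=\sum_j\sqrt{w_j}\Big(\sum_s\kappa_s(x_j)\xi_{sj}A^s(x_j)\Big)A_n(x_j)^\top. \tag{4.4}$$

**Lemma 4.1** *There is a random variable $\Xi\ge0$ with $\mathbf E\Xi\le Cn^4$ such that, for all $u,v$ simultaneously,*

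$$\sum_s\int\kappa_s^2u_s^2v^2d\mu\le\Xi^2\big(\|u\|^2+\|H^\top u\|^2\big)\big(\|v\|^2+\|Hv\|^2\big).$$

The proof averages over one Gaussian coordinate at a time, in the spirit of Wegner's estimate [15].

**Proof** Write $H=\sum_\nu\xi_\nu H_\nu$, with $O(n)$ independent standard normal variables. The left side equals $\sum_\nu\langle u,H_\nu v\rangle^2$ identically in $u,v$. Put

$$\mathcal H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}=\sum_\nu\xi_\nu\mathcal H_\nu,\qquad\mathcal R=(\mathcal H-iI)^{-1}.$$

Fix all variables except $\xi_\nu$. The real and imaginary parts of an entry of $\mathcal R$ are rational functions of $\xi_\nu$ of degree $O(n)$, bounded by $1$. Such a function is constant or takes each value $O(n)$ times. So its total variation on the line is $O(n)$, however large $H_\nu$ may be.

The normal density is bounded, and hence each entry of

$$\partial\mathcal R/\partial\xi_\nu=-\mathcal R\mathcal H_\nu\mathcal R$$

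has expected modulus $O(n)$. Let $\Xi$ be the sum of these moduli over all entries and all $\nu$. Then $\mathbf E\Xi\le Cn^4$.

The matrix $\mathcal R$ is normal, with modulus $\operatorname{diag}(\Lambda^{1/2},\tilde\Lambda^{1/2})$. Therefore $\|\Lambda^{1/2}H_\nu\tilde\Lambda^{1/2}\|=\|\mathcal R\mathcal H_\nu\mathcal R\|$ in operator norm. It follows that $\sum_\nu|\langle u,H_\nu v\rangle|\le\Xi\|\Lambda^{-1/2}u\|\|\tilde\Lambda^{-1/2}v\|$, which proves the lemma. ∎

For a finite set $S\subset[-1,1]$ let $g_k(S)$ be the Gram determinant of the vectors $A_k(x)$, $x\in S$, with $g_k(\emptyset)=1$. Put

$$e_k(S,x)=\sup\{|Q(x)|:Q\in\Pi_k,\ \|Q\|\le1,\ Q=0\text{ on }S\}.$$

For $x\in[-1,1]\setminus S$ we have

$$g_k(S\cup\{x\})=g_k(S)\,e_k(S,x)^2,\qquad e_k(S,x)\le\sqrt{2k}. \tag{4.5}$$

**Lemma 4.2** *Let $k$ be large. Let $S_1,\dots,S_{2d}\subset[-1,1]$ be disjoint sets of at most $k$ points each, such that*

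$$(1-w^2)\,e_k(S_s,w)\le e_k(S_{s'}\setminus\{w\},w)\qquad\text{for }s\ne s',\ w\in S_{s'}. \tag{4.6}$$

*Suppose that a nonzero polynomial $\tilde P$ of degree less than $2dk$ vanishes on their union, and that $|\tilde P(x_0)|\ge\|\tilde P\|_\infty/k$. Then there are a real $y_0$ with $|y_0-x_0|\le2k^{-3}$ and polynomials $P_s$ of degree $k$, with $k$ simple zeros in $[-1,1]$, such that*

$$P_s=0\text{ on }S_s,\qquad\|P_s\|_\infty=1,\qquad|P_s(y_0)|\ge k^{-C}\qquad\text{for every }s.$$

**Proof** Complete $S_s$ to a set $W_s\subset[-1,1]$ of $k$ points whose Vandermonde determinant has the largest modulus. Call the added points *free*. Let $P_s$ have the zeros $W_s$ and sup norm $1$. The Lagrange polynomials of $W_s$ are $\ell_{s,w}=P_s/((x-w)P_s'(w))$. By Markov's inequality,

$$1/2\le\|P_s/(x-w)\|_\infty\le k^2,\qquad w\in W_s. \tag{4.7}$$

If $w$ is free, maximality gives $\|\ell_{s,w}\|_\infty=1$, so that $|P_s'(w)|\ge1/2$.

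Now let $w\in S_s$, and let $Q\in\Pi_k$ vanish on $S_s\setminus\{w\}$, with $\|Q\|\le1$. The polynomial $Q(w)\ell_{s,w}=Q-\sum_{y\text{ free}}Q(y)\ell_{s,y}$ has sup norm at most $k\sqrt{2k}$. By (4.7),

$$e_k(S_s\setminus\{w\},w)\le2k\sqrt{2k}\,|P_s'(w)|. \tag{4.8}$$

We show next that all the polynomials are large near any free point. Fix a free point $y$ of $W_s$, put $Q=\ell_{s,y}$, and let $s'\ne s$. Then

$$(1-w^2)|Q(w)|\le k^C|P_{s'}'(w)|\qquad\text{for all }w\in W_{s'}.$$

For $w\in S_{s'}$ this follows from (4.6) and (4.8). For free $w$ it follows from $|P_{s'}'(w)|\ge1/2$. Partial fractions now give

$$(1-z^2)Q(z)=P_{s'}(z)\Big(\alpha_0+\alpha_1z+\sum_{w\in W_{s'}}\frac{c_w}{z-w}\Big),\qquad|c_w|\le k^C. \tag{4.9}$$

By (4.7), $\|(\alpha_0+\alpha_1x)P_{s'}\|_\infty\le k^C$. Since $|P_{s'}|\ge1/2$ on an interval of length $k^{-2}/2$, we also have $|\alpha_0|+|\alpha_1|\le k^C$.

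Draw a circle about $y$, of radius between $k^{-3}/2$ and $k^{-3}$, which stays at distance at least $k^{-5}$ from $\pm1$ and from all the sets $W_1,\dots,W_{2d}$. This is possible because the excluded radii have total length $O(k^{-4})$.

A polynomial of degree $O(k)$ and sup norm $1$ is bounded by a constant in the complex $k^{-2}$-neighbourhood of $[-1,1]$. On our circle it therefore differs by $O(1/k)$ from its value at $y$. In particular $|Q|\ge1/2$ and $|\tilde P|\le2\|\tilde P\|_\infty$ there. From (4.9), and from $P_s(z)=(z-y)P_s'(y)Q(z)$, we see that all $2d$ polynomials have modulus at least $k^{-C}$ on the circle.

Draw such a circle about every free point. If $x_0$ lies inside one of them, take for $y_0$ a real point of that circle. Otherwise consider $\tilde P/\prod_sP_s$. This function vanishes at infinity, and its only poles are at free points. The maximum principle outside the discs gives

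$$|\tilde P(x_0)|\le k^C\|\tilde P\|_\infty\prod_s|P_s(x_0)|.$$

Each factor of the product is at most $1$, so $y_0=x_0$ has the required property. ∎

**Lemma 4.3** *With probability at least $1-m^{-\beta}/2$ there are $s$ and $y$ with $|y-x_0|\le3k^{-3}$ and $U_s(y)\ge\exp\{-C\sqrt n\ln n\}$.*

We use the inequality of Carbery and Wright [16]. If $D$ is a nonzero polynomial of degree at most $l$ in independent standard normal variables, then

$$\mathbf P\{|D|\le t\,\mathbf E|D|\}\le Cl\,t^{1/l},\qquad t>0, \tag{4.10}$$

with an absolute constant $C$.

**Proof** 1. *An expected determinant.* The determinant $D=\det(I+HH^\top)$ is the sum of the squares of all minors of $H$ in orthonormal bases, the empty minor included. In (4.4) each atom contributes a matrix of rank at most one. So every minor is a linear combination of products of the $\xi_{sj}$ in which each $j$ occurs at most once. These products are orthonormal. The Cauchy–Binet formula therefore gives

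$$\mathbf ED=\sum_{S_1,\dots,S_{2d}}g_n(S)\prod_s\Big(g_k(S_s)\prod_{x_j\in S_s}w_j\kappa_s(x_j)^2\Big). \tag{4.11}$$

The sum is over disjoint sets of atoms, and $S$ denotes their union. There are at most $(2d+1)^{N+1}$ terms. Fix $S_1,\dots,S_{2d}$ giving the largest term. This term is at least $1$, so $|S|\le n$ and $|S_s|\le k$.

2. *The largest term.* Moving an atom from $S_{s'}$ to $S_s$ cannot increase the term. By (4.5) and $1-x^2\le\kappa_s\le1$, this gives (4.6).

Removing an atom $x_j$ from $S$ cannot increase the term either. By (4.5),

$$2k\,w_j\,e_n(S\setminus\{x_j\},x_j)^2\ge1.$$

Hence there is $Q_j\in\Pi_n$ which equals $1$ at $x_j$, vanishes on the rest of $S$, and has $\|Q_j\|\le\sqrt{2kw_j}$. The polynomial $\tilde P=P-\sum_{x_j\in S}P(x_j)Q_j$ vanishes on $S$. By (4.1),

$$\|\tilde P-P\|_\infty\le2\sqrt{nk}\sum_{x_j\in S}\sqrt{w_j}\,|P(x_j)|\le Cn^{-1/2}.$$

So Lemma 4.2 applies.

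3. *Adding $r$ points.* Choose $s$ with $|S_s|\le n/(2d)$. Then $P_s$ has at least $r$ zeros outside $S_s$. Let $Q_0$ be the quotient of $P_s$ by $r$ of the corresponding linear factors. It has degree $k-r$ and vanishes on $S_s$. Moreover $|Q_0|\ge2^{-r}|P_s|$ on $[-1,1]$, and repeated use of Markov's inequality gives $\|Q_0\|_\infty\le k^{2r}$.

Put $y_l=y_0+lk^{-C_3}$ for $1\le l\le r$. Choose the constant $C_3$ so large that $|P_s(y_l)|\ge k^{-C}$ and $|y_l-x_0|\le3k^{-3}$. The polynomial $Q_0\prod_{l'<l}(x-y_{l'})$ belongs to $\Pi_k$ and shows that

$$e_k(S_s\cup\{y_1,\dots,y_{l-1}\},y_l)\ge k^{-Cr}.$$

By (4.5) and $r^2\le Cn$,

$$g_k(S_s\cup\{y_1,\dots,y_r\})\ge n^{-Cn}g_k(S_s). \tag{4.12}$$

The index $s$ and the points $y_l$ are not random.

4. *Return to the random matrix.* Put

$$D_*=D\cdot\det\big[\langle\Lambda A^s(y_l),A^s(y_{l'})\rangle\big]_{l,l'\le r}.$$

This is the coefficient of $t^r$ in $\det(I+HH^\top+t\sum_lA^s(y_l)A^s(y_l)^\top)$. So it is the sum of the squares of those minors of $[H,A^s(y_1),\dots,A^s(y_r)]$ which contain the last $r$ columns. In particular it is a nonnegative polynomial of degree at most $2n$ in the $\xi_{s'j}$.

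Its expectation is given by (4.11), with the vectors $A_k(y_l)$ adjoined to the Gram determinant of the $s$th set in every term. Keeping only the term selected in step 1 and using (4.12), we find $\mathbf ED_*\ge n^{-Cn}\mathbf ED$.

Apply (4.10) to $D_*$ and Markov's inequality for probabilities to $D$. With probability at least $1-m^{-\beta}/2$ we get $D_*/D\ge n^{-Cn}$. By Hadamard's inequality, $D_*/D\le\prod_lU_s(y_l)$. Hence $U_s(y_l)\ge n^{-Cn/r}$ for some $l$. ∎

**Proof of Theorem 3.2** By (4.1), $\mathbf E\|HP\|^2\le4dk\int P^2d\mu\le1$. Also $|P(y)|\ge c$ for $|y-x_0|\le3k^{-3}$, since $\|P'\|_\infty\le n^2\sqrt m$. So with probability at least $1-m^{-\beta}/4$, for all these $y$,

$$V(y)\ge\frac{P(y)^2}{\|P\|^2+\|HP\|^2}\ge m^{-C}.$$

Together with Lemma 4.3 and (4.3), this gives $|q|\ge\exp\{-C\sqrt m\ln m\}$ at the point chosen by the rule. The corresponding frequency is within $Cn^{-2}\le1/m$ of $\lambda_0$.

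By Lemma 4.1, (4.3) and $(1-x^2)^2\le\kappa_s^2$, we have $\int q^2d\mu\le\Xi^2$. This is at most $m^C$ with probability at least $1-m^{-\beta}/4$. Undoing the division of the data by $n^2$ only changes $C$. ∎

**Remark 4.1** The constants in the upper bounds are uniform for $\lambda_0$ in a compact interval $[a',b']\subset(a,b)$. Suppose that $T\ge(\tau+\delta)m(\sigma)$ at every frequency of this interval. Integrating the pointwise bounds then gives the rate $\sqrt{\ln T/T}$ for the $L_p[a',b']$ risk used in [1], for every finite $p$. Sharpness of $\tau$ has been proved here only for the risk at one frequency.

**Remark 4.2** In the upper bounds analyticity enters only through Lemma 2.3. For a Hölder class of smoothness $\alpha$, an ordinary kernel in (2.6) gives the rate $T^{-\alpha/(2\alpha+1)}$ under the same condition on $T$. The second line of (3.1) uses only constant densities. We have not determined the exact constant in the risk, nor the behaviour for $T=\tau m+o(m)$ beyond what (3.1) gives.
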